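# A Trace Inequality Yields Reciprocity-Breaking and the Ideal-Gas Law in Lateral Predictive Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear lateral predictive coding network with $N\ge3$ units, optimized for both energy and information, loses the reciprocity of its weights at a critical temperature and then obeys the ideal-gas law $E=NT/2$. Here we give a short proof of this result of Huang, Zhou, Huang and Zhou. The absence of self-interactions forces the singular values of the network matrix to sum to at least $N$, with equality exactly for reciprocal networks. The transition occurs where this inequality stops binding, and one closed formula supplies optimal networks below it for every $N\ge3$. No stability analysis or numerical input is needed. The argument also shows that the high-temperature symmetric solution is a global optimum, and it gives the exact kink in the energy.

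## A. Introduction

In lateral predictive coding (LPC), each neuron transmits only the part of its input that its neighbors fail to predict [1, 2]. Smaller outputs cost less energy, but they carry less information in the presence of noise [3]. Huang, Zhou, Huang and Zhou [4] expressed this conflict as a free energy minimization problem. Their central analytical result concerns uniformly correlated inputs and $N\ge3$ units: the optimal weights cease to be reciprocal at an explicit temperature $T_N^{\rm rb}$, and an ideal-gas law holds in an interval below it. Analogues for an $L_1$ energy were studied in Ref. [5], and Ref. [6] used the degeneracy of ideal-gas networks to tune the response time.

The derivation in Ref. [4] has three parts. The symmetric solution is tested for local stability through a Hessian of size $N(N-1)$, whose critical eigenvector is identified numerically. The entropy is bounded by the arithmetic–geometric mean inequality. The bound is then attained by solving constraints on the complex spectrum of a rotation-symmetric matrix, which is worked out separately for $N=3,4,5$. Global optimality of the symmetric solution at high temperatures is supported by simulated annealing.

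Here we treat both sides of the transition with a single reduction, which replaces the matrix problem by a sum of $N$ one-variable functions under one linear inequality. The Hessian disappears, the separate cases are replaced by one formula, and local stability is strengthened to global optimality.

Several ingredients are borrowed. Our unconstrained lower bound is equivalent to the entropy bound of Ref. [4] and to the classical Gaussian maximum-likelihood lemma [7]. The use of rotation-symmetric networks is also due to Ref. [4]. The trace inequality is standard and underlies the optimality of symmetric whitening [8, 9], and reduction to a spectrum is familiar in penalized covariance estimation [10]. Our contribution is to show that this inequality governs the whole transition, and to write the optimal networks in closed form. Only elementary linear algebra and calculus are assumed.

## B. Model and free energy

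Let $W$ be a real $N\times N$ weight matrix with zero diagonal, and put $A=I+W$. An input $s$ drives the dynamics $\dot x=s-Ax$, with steady state $x=A^{-1}s$. We call $A$ *admissible* if it has unit diagonal and all its eigenvalues have positive real part. With $C=\langle ss^\top\rangle$, the energy, entropy and free energy at temperature $T>0$ are

$$
E={\rm Tr}\,[C(AA^\top)^{-1}],\qquad S=-\ln\det A,\qquad F=E-TS. \tag{1}
$$

An admissible matrix is *optimal* if it minimizes $F$ globally. It is *reciprocal* if $w_{ij}=w_{ji}$, *permutation-symmetric* if all its off-diagonal entries have the same value $w$, and *rotation-symmetric* if it is circulant.

The inputs have unit self-correlation and common pair correlation $c$. Thus

$$
C=bI+(a-b)uu^\top,\qquad a=1+(N-1)c,\qquad b=1-c, \tag{2}
$$

where $u=(1,\dots,1)^\top/\sqrt N$. The eigenvalues of $C$ are $c_1=a$ and $c_2=\dots=c_N=b$. We take $0<c<1$, and treat $c\le0$ in Sec. J.

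The simulations of Ref. [4] impose a small positive threshold on the real parts of the eigenvalues. Our lower bounds do not involve these real parts, so the optimal networks found below remain optimal under any threshold that they satisfy.

## C. Reciprocity-breaking and ideal-gas law

Let $\nu=0$ for odd $N$ and $\nu=1$ for even $N$, and define

$$
T_N^{\rm rb}=\frac{2}{N^2}\bigl(\sqrt a+(N-1)\sqrt b\bigr)^2,\qquad
T_N^{\rm rot}=\frac{2}{N^2}\bigl(\sqrt a+\nu\sqrt b\bigr)^2. \tag{3}
$$

The ideal-gas phase is described by the equation

$$
AA^\top=\frac2T\,C. \tag{4}
$$

Let $T_N^{\rm iglb}$ be the least $t\ge0$ such that Eq. (4) has an admissible solution for every $T\in(t,T_N^{\rm rb}]$. Section F shows that this is the lower end of the ideal-gas interval, as in Ref. [4].

**Theorem.** *Let $N\ge3$ and $0<c<1$.*

1. *For $T\ge T_N^{\rm rb}$ optimal matrices exist, and all of them are permutation-symmetric with $0<w<1$. At $T_N^{\rm rb}$ the only one is $A_*=(2C/T_N^{\rm rb})^{1/2}$. Above $T_N^{\rm rb}$ they have $E<NT/2$.*

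2. *We have $T_N^{\rm iglb}\le T_N^{\rm rot}<T_N^{\rm rb}$. For $T_N^{\rm iglb}<T\le T_N^{\rm rb}$ the optimal matrices are exactly the admissible solutions of Eq. (4). They satisfy*
$$
E=\frac N2T,\qquad \langle xx^\top\rangle=\frac T2I, \tag{5}
$$
*and they have the largest entropy possible at their energy. For $T<T_N^{\rm rb}$ none of them is reciprocal.*

3. *For $T_N^{\rm rot}<T<T_N^{\rm rb}$ there is exactly one rotation-symmetric optimal matrix, up to transposition, if $N=3,4$. There is a continuum of them if $N\ge5$. For every $N$, one of them is cyclic-dominant: the strictly largest weight onto each unit $i+1$ comes from unit $i$, with indices modulo $N$.*

4. *The transition is continuous: all optimal matrices tend to $A_*$ as $T\to T_N^{\rm rb}$. At this point $E(T)$ has left slope $N/2$ and right slope $(N/2)(1-T_N^{\rm rb}/2)$.*

The proof occupies Secs. F–I, and its idea is as follows. Left free, the singular values of $A$ would take the values $\sqrt{2c_i/T}$, each contributing the energy $T/2$. The unit diagonal requires their sum to be at least $N$. The free values meet this requirement exactly when $T\le T_N^{\rm rb}$.

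Above $T_N^{\rm rb}$ the sum is held at $N$, which forces reciprocity. Below $T_N^{\rm rb}$ the sum exceeds $N$, which forbids reciprocity. The excess is absorbed by an antisymmetric circulant $K$ through the formula

$$
A\;\propto\;\sqrt{C+K^2}+K. \tag{6}
$$

A nonzero antisymmetric circulant exists if and only if $N\ge3$, which explains the restriction on $N$.

For $N=5$, Eq. (3) gives $T_5^{\rm rot}=0.336$ at $c=0.8$ and $0.272$ at $c=0.6$. These are the lower ends found numerically in Ref. [4]. For even $N$ a two-component network gives the better bound (Sec. K)

$$
T_N^{\rm iglb}\le\frac{\eta^2}{1+\eta^2}\,T_N^{\rm rot},\qquad
\eta=\frac{\sqrt{N-1}\,(\sqrt a-\sqrt b)}{(N-2)\sqrt b}. \tag{7}
$$

At $N=10$ and $c=0.8$ this bound is $0.1763$, again the reported numerical value.

## D. Discontinuous phase transitions

Two further statements can be proved briefly. Neither is needed for the theorem.

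First, the high-temperature optimum need not be unique. For every $N\ge3$ and all sufficiently small $c>0$, the energy jumps at a temperature above $T_N^{\rm rb}$, inside the permutation-symmetric phase (Sec. L). We have not found this transition mentioned in earlier work.

Second, the two-unit phase diagram of Ref. [4] follows from completing a square (Sec. M). For $c\le2/3$, reciprocity breaks continuously at $T_2^{\rm rb}=(2-5c^2/2)/(1-c^2/4)^2$. For $c>2/3$, it breaks discontinuously at a strictly higher temperature. The non-reciprocal phase does not obey the ideal-gas law.

## E. Discussion

Reciprocity-breaking in this model is the release of a single constraint. The Lagrange multiplier $\mu$ of that constraint measures the departure from the ideal gas, through the equation of state $E=N(T-\mu)/2$ derived in Sec. H.

We have bounded $T_N^{\rm iglb}$ from above, in agreement with the numerical values just quoted, but we have not proved the bounds sharp. Nor do we treat the phases below $T_N^{\rm iglb}$, including the discontinuous onset of excitation–inhibition balance. Those findings of Ref. [4] remain numerical. They involve the eigenvalue constraint, which singular values alone do not capture.

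---

# Supplementary Information

Sections F–I prove the theorem. Sections J–M prove the additional statements and are not used in that proof.

## F. Reduction to singular values

Let $A$ be any real matrix with trace $N$ and positive determinant. Every admissible matrix is of this kind. Take a singular value decomposition $A=\sum_i r_i\,p_iq_i^\top$ with $r_1\ge\dots\ge r_N>0$. Since $N={\rm Tr}\,A=\sum_i r_i\,p_i^\top q_i$,

$$
\sum_i r_i\ge N,\quad\text{with equality iff $A$ is symmetric positive definite.} \tag{8}
$$

By Eq. (2), $E=b\sum_i r_i^{-2}+(a-b)\,u^\top(AA^\top)^{-1}u$. The least eigenvalue of $(AA^\top)^{-1}$ is $r_1^{-2}$, so

$$
F(A)\ge f(r):=\sum_i\Bigl(\frac{c_i}{r_i^2}+T\ln r_i\Bigr),\quad\text{with equality iff }AA^\top u=r_1^2u. \tag{9}
$$

The $i$-th term of $f$ tends to $+\infty$ at $0$ and at $\infty$. Its only critical point is $r_i^\circ=\sqrt{2c_i/T}$. Hence

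$$
F(A)\ge F^\circ:=f(r^\circ)=\frac{NT}2+\frac T2\ln\det\frac{2C}{T}. \tag{10}
$$

Equality means that $r=r^\circ$ and $AA^\top u=r_1^2u$, which is Eq. (4).

So whenever Eq. (4) has admissible solutions, they are exactly the optimal matrices. They obey Eq. (5), because $\langle xx^\top\rangle=A^{-1}CA^{-\top}=(T/2)I$. No admissible matrix of the same energy can have larger entropy, since it would have smaller $F$.

The critical temperature enters through the identity

$$
\sum_i r_i^\circ=N\sqrt{T_N^{\rm rb}/T}. \tag{11}
$$

For $T<T_N^{\rm rb}$, a solution of Eq. (4) makes (8) strict. It cannot be both admissible and symmetric, since it would then be positive definite. For $T=T_N^{\rm rb}$, a solution makes (8) an equality, so it is the positive square root $A_*$. This matrix has constant diagonal and trace $N$, so it is admissible.

Finally, the law $E=NT/2$ cannot persist on an interval ending at $T_N^{\rm rb}$ without Eq. (4). Indeed, $\min F/T$ is concave in $1/T$, and its derivative is almost everywhere the optimal energy. The derivative of $F^\circ/T$ is $NT/2$. The two functions agree at $T_N^{\rm rb}$, so they agree throughout such an interval.

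## G. On the ideal-gas law and cyclic dominance

Circulants are the polynomials in the cyclic shift. They commute, are closed under transposition, and have constant diagonal. Let $K$ be a real antisymmetric circulant with $C+K^2$ positive definite, and put

$$
H=(C+K^2)^{1/2},\qquad \tau=\frac{{\rm Tr}\,H}{N},\qquad A=\frac{H+K}{\tau}. \tag{12}
$$

The matrix $H$ is a polynomial in $C+K^2$, hence circulant, so $A$ has unit diagonal. The symmetric part $H/\tau$ of $A$ is positive definite, so the eigenvalues of $A$ have positive real part. Moreover,

$$
\tau^2AA^\top=(H+K)(H-K)=H^2-K^2=C.
$$

Thus $A$ is an admissible solution of Eq. (4) at $T=2\tau^2$.

Put $m=\lfloor(N-1)/2\rfloor$. The eigenvalues of an antisymmetric circulant are $0$ on $u$, the pairs $\pm{\rm i}\kappa_j$ for $1\le j\le m$, and one more $0$ if $N$ is even. The real numbers $\kappa_j$ are free and determine $K$. Positivity of $C+K^2$ means $|\kappa_j|<\sqrt b$, and then

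$$
N\sqrt{T/2}={\rm Tr}\,H=\sqrt a+\nu\sqrt b+2\sum_{j=1}^m\sqrt{b-\kappa_j^2}. \tag{13}
$$

For $N\ge3$ we have $m\ge1$. As a common value $\kappa_j=\kappa$ runs through $[0,\sqrt b)$, the temperature covers $(T_N^{\rm rot},T_N^{\rm rb}]$. Together with Sec. F, this proves part 2.

For part 3, let $A$ be any admissible circulant solution of Eq. (4). Split $\sqrt{T/2}\,A=H+K$ into symmetric and antisymmetric parts. These commute, so $H^2=C+K^2$. The eigenvalues of $H$ are the real parts of those of $H+K$, so $H$ is positive definite. Therefore $A$ has the form (12).

For $T_N^{\rm rot}<T<T_N^{\rm rb}$, Eq. (13) has exactly two solutions $\pm\kappa_1$ when $m=1$, and they give mutually transposed matrices. It has a continuum of solutions when $m\ge2$.

To exhibit cyclic dominance, take all $\kappa_j=\kappa>0$ and put $h=\sqrt{b-\kappa^2}$. Fourier inversion of Eq. (12) gives, for $1\le k<N$,

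$$
N\tau\,w_{i+k,\,i}=\sqrt a-h+\nu(-1)^k(\sqrt b-h)+\kappa\sigma_k,\qquad
\sigma_k=2\sum_{j=1}^m\sin\frac{2\pi jk}{N}.
$$

For odd $N$, $\sigma_k$ equals $\cot(\pi k/2N)$ at odd $k$ and $-\tan(\pi k/2N)$ at even $k$. Hence $k=1$ gives the strict maximum.

For even $N$, $\sigma_k$ equals $2\cot(\pi k/N)$ at odd $k$ and $0$ at even $k$. So $k=1$ beats every other odd $k$. It also beats every even $k$, because $\kappa\cot(\pi/N)\ge\kappa>\sqrt b-h$. This proves part 3.

## H. Global optimality of the permutation-symmetric solution

Let $T>T_N^{\rm rb}$. The function $f$ attains its minimum on the set $\{r_i>0,\ \sum_i r_i\ge N\}$. By Eq. (11), its only critical point lies outside this set. Every minimizer therefore satisfies

$$
\sum_i r_i=N,\qquad \frac T{r_i}-\frac{2c_i}{r_i^3}=\mu\quad(1\le i\le N) \tag{14}
$$

for some $\mu>0$. Also $r_1$ is its largest coordinate, since $a>b$ implies that exchanging $r_1$ with a larger coordinate would lower $f$.

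Consider $\phi(t)=T/t-2b/t^3$. It increases strictly up to $t=\sqrt{6b/T}$ and decreases strictly afterwards. By Eq. (14), $\phi(r_i)=\mu$ for $i\ge2$, while $\phi(r_1)>\mu$. Such a function takes the value $\mu$ only once to the left of a point where it exceeds $\mu$. Hence $r_2=\dots=r_N<r_1$.

The matrix

$$
r_1uu^\top+r_2(I-uu^\top) \tag{15}
$$

is then admissible and has free energy $f(r)$. By (8) and (9), it is optimal.

Conversely, the singular values of any optimal $A$ must minimize $f$ on the same set, with equality in (9). They sum to $N$, so $A$ is symmetric positive definite by (8). Equality in (9) gives $Au=r_1u$, so $A$ has the form (15). Its common weight is $w=(r_1-r_2)/N=1-r_2\in(0,1)$.

Multiplying the second equation in (14) by $r_i$ and summing gives

$$
E=\frac N2(T-\mu)<\frac N2T. \tag{16}
$$

This proves part 1, the case $T=T_N^{\rm rb}$ having been settled in Sec. F.

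## I. Continuity and the kink in the energy

Let $T\to T_N^{\rm rb}$. An optimal $A$ satisfies $f(r)\le F(A_*)$, so its singular values stay in a compact subset of $(0,\infty)$. Any limit point has trace $N$ and positive determinant, and it attains the bound (10) at $T_N^{\rm rb}$. By Sec. F, it equals $A_*$.

The left slope of $E$ is $N/2$ by part 2. On the right, Eq. (16) and continuity give $\mu\to0$. Write Eq. (14) as $\sqrt{2c_i}=r_i\sqrt{T-\mu r_i}$ and sum over $i$:

$$
N\sqrt{T_N^{\rm rb}}=N\sqrt T-\frac{\mu}{2\sqrt T}\sum_i r_i^2+O(\mu^2).
$$

Since $\sum_i r_i^2\to{\rm Tr}\,A_*^2=2N/T_N^{\rm rb}$, we obtain $\mu/(T-T_N^{\rm rb})\to T_N^{\rm rb}/2$. Equation (16) now gives the right slope. This proves part 4 and completes the proof of the theorem. ∎

## J. Non-positive input correlation

For $-1/(N-1)<c\le0$ the theorem remains true with two changes to part 1: it is restricted to $T$ near $T_N^{\rm rb}$, and the sign condition on $w$ is dropped.

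To see this, label the singular values so that $r_1$ is the smallest. Since $a\le b$, inequality (9) still holds. Its equality condition is unchanged for $c<0$ and void for $c=0$. Sections F and G then apply as written.

In Sec. H, the minimizers of $f$ approach $r^\circ$ as $T\downarrow T_N^{\rm rb}$, by the compactness argument of Sec. I. Thus $Tr_i^2\to2b<6b$ for $i\ge2$. These coordinates lie on the increasing branch of $\phi$, so they coincide. At $c=0$ the same applies to $r_1$, giving $A=I$. The rest of Secs. H and I is unchanged.

The restriction on $T$ is necessary. A permutation-symmetric matrix with $w\le0$ has $F\ge-\frac12T\ln T-O(T)$, whereas $w=1-T^{-1/2}$ gives $F=-\frac{N-1}2T\ln T+O(T)$. So at large $T$, a permutation-symmetric optimum would have $w>0$. Conjugating it by ${\rm diag}(-1,1,\dots,1)$ preserves admissibility and the singular values, and cannot decrease $u^\top(AA^\top)^{-1}u$. As $a\le b$, this would produce an optimum without permutation symmetry.

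## K. Two-component networks for even $N$

Let $N\ge4$ be even and $0<c<1$. Write the first coordinate vector as $(u+\sqrt{N-1}\,z)/\sqrt N$, where $z$ is a unit vector orthogonal to $u$. Let $U$ rotate $u$ towards $z$ by an angle $\varphi$, and rotate $(N-2)/2$ mutually orthogonal planes of the complement by an angle $\theta$.

The matrix $B=C^{1/2}U$ satisfies $BB^\top=C$. Its symmetric part is a combination of $I$, $uu^\top$, $zz^\top$ and $uz^\top+zu^\top$, so $B_{22}=\dots=B_{NN}$. Direct evaluation gives

$$
\begin{aligned}
NB_{11}&=\bigl(\sqrt a+(N-1)\sqrt b\bigr)\cos\varphi-\sqrt{N-1}\,(\sqrt a-\sqrt b)\sin\varphi,\\
{\rm Tr}\,B&=(\sqrt a+\sqrt b)\cos\varphi+(N-2)\sqrt b\cos\theta .
\end{aligned}
$$

Hence the diagonal has a constant value $\tau$ exactly when $\cos\theta=\cos\varphi-\eta\sin\varphi$.

For $0\le\varphi<{\rm arccot}\,\eta$ this gives $0<\cos\theta\le1$. The block of $B$ on the plane of $u$ and $z$ has positive trace and determinant, and the other eigenvalues are $\sqrt b\,e^{\pm{\rm i}\theta}$. So $B/\tau$ is admissible and solves Eq. (4) at $T=2\tau^2$.

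Over this range of $\varphi$, $N\tau$ varies continuously from ${\rm Tr}\,C^{1/2}$ towards $(\sqrt a+\sqrt b)\,\eta/\sqrt{1+\eta^2}$. This proves Eq. (7).

## L. A discontinuous transition at weak correlation

Put $r_1=1+(N-1)w$ and $r_2=1-w$. Eliminating $\mu$ from Eq. (14) gives

$$
T=\Theta(w):=2b\Bigl(\frac1{r_1^2}+\frac1{r_1r_2}+\frac1{r_2^2}\Bigr)-\frac{2c\,r_2}{w\,r_1^2}. \tag{17}
$$

At $c=0$ this function is $6-6(N-2)w+O(w^2)$. For $N\ge3$ we can therefore fix $0<w'<w''<1$ such that $\Theta(w')>\Theta(w'')$ for all small $c>0$. For small $c$, the weight $w_*$ of $A_*$ also satisfies $w_*<w'$.

Suppose the optimal weight $w(T)$ were unique for every $T\ge T_N^{\rm rb}$. By compactness it would be continuous. By Eq. (17) it would be injective and tend to $1$ as $T\to\infty$. Its inverse $\Theta$ would then be increasing on $[w_*,1)$, a contradiction.

So two different weights are optimal at some $T>T_N^{\rm rb}$. Their entropies differ, because $dS/dw=(N-1)(1/r_2-1/r_1)>0$. Thus $S$ and $E=F+TS$ jump at this temperature.

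## M. The two-unit system ($N=2$)

Let $0<c<1$. Put $D=1-w_{12}w_{21}=e^{-S}$ and $y=w_{12}+w_{21}$. Admissibility means $D>0$. Real weights require $y^2\ge4(1-D)$, with equality exactly in the reciprocal case. Completing the square gives

$$
E=\frac{2D-c^2+(y-c)^2}{D^2}.
$$

Let $D_0=1-c^2/4$. At fixed $D>D_0$ the best choice is $y=c$, which is non-reciprocal. At fixed $D\le D_0$ it is $w_{12}=w_{21}=w=\sqrt{1-D}$. The resulting function $E(S)$ has the continuous derivative

$$
\frac{dE}{dS}=
\begin{cases}
\dfrac2D-\dfrac{2c^2}{D^2}, & D\ge D_0,\\[2ex]
\dfrac{2(1-c)(3+w^2)}{(1-w^2)^2}-\dfrac{2c(1-w)}{w(1+w)^2}, & D\le D_0 .
\end{cases}
$$

Its value at $D_0$ is $T_2^{\rm rb}$. As $S$ increases, the first expression rises while $D>2c^2$ and falls afterwards. The second rises strictly to $\infty$.

If $c\le2/3$, then $D_0\ge2c^2$, so $dE/dS$ increases strictly from $0$ to $\infty$. The optimal entropy is a continuous function of $T$, and reciprocity breaks at $T_2^{\rm rb}$.

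If $c>2/3$, then $F$ has one reciprocal and one non-reciprocal local minimum in $S$ for $\max(0,T_2^{\rm rb})<T<1/(2c^2)$. The difference of their free energies is strictly monotone in $T$, since their entropies differ.

At the upper end of this interval, the non-reciprocal minimum merges with the intervening maximum, so the reciprocal one is lower. At the lower end the order is reversed. For $T_2^{\rm rb}>0$ this follows from the same merging argument. For $T_2^{\rm rb}\le0$, the non-reciprocal free energy tends to $0$ as $T\to0$, while the reciprocal one has a positive limit. There is therefore exactly one jump, strictly above $T_2^{\rm rb}$.

The two regimes meet at $c=2/3$, $T=9/8$. On the non-reciprocal branch $E=T+c^2/D^2>T$, so the ideal-gas law fails there.
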